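# Certifying Sufficient Scattering in Complete Dictionary Learning: Polynomial-Time Tests and Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Volume minimization identifies a complete dictionary when the $k\times n$ coefficient matrix is sufficiently scattered, but no efficient method is known for checking this condition in general. We ask how many random samples make it checkable. The entries are real or complex, symmetric and Bernoulli-subexponential, with a fixed law that is scattered with a margin in expectation. We give a polynomial-time test that never accepts a matrix violating the condition, and that accepts with high probability once $n\ge k^{d}\,\mathrm{polylog}(k)$. The integer $d$ is determined by a moment problem. Except in a borderline case, no low-degree certificate achieves a smaller exponent. The exponent is 2 below density $\pi/6$ for real Gaussian amplitudes, $2/\pi$ for complex Gaussian ones and $2/3$ for Laplacian ones. Above these densities it is at least 4. For real Gaussian amplitudes it grows like $\pi^2/(6(1-p))$ as the density $p$ tends to 1.**

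***Index Terms*—dictionary learning, sufficiently scattered, certification, low-degree method, moment problem.**

## I. Introduction

In complete dictionary learning (DL) one observes $X=AS$, where $A\in\mathbb F^{k\times k}$ is invertible, $S\in\mathbb F^{k\times n}$ is sparse, and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The aim is to find both factors up to permutation and scaling. Uniqueness under sparsity constraints is studied in [1], [2], and recovery algorithms for random $S$ in [1], [3].

Hu and Huang [4] found a deterministic condition on $S$, called sufficient scattering, under which the groundtruth is the unique dictionary of minimum volume. Sun and Huang [5] carried this to complex data, and the condition has since been used in system identification [6]. Both [4] and [5] give $O(k\log k)$ sample bounds for the condition to hold under random models.

Since the condition involves only $S$, checking it on the output of a heuristic would prove that the output is globally optimal and unique, whether or not any model is correct. However, the check is a norm maximization that [5] notes is NP-hard. Its analogue for nonnegative factorization is also hard [7] and is currently handled by global optimization software [8].

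The closest average-case results certify that a random $k$-dimensional subspace of $\mathbb R^n$ has comparable $\ell_1$ and $\ell_2$ norms. This can be done in polynomial time for $n\gtrsim k^2$ [9], and in subexponential time for smaller $n$ [10]. There is low-degree evidence that polynomial time requires about $k^2$ samples [11], [12]. These certificates lose a constant factor. Sufficient scattering allows no loss, because it is an inequality that is tight on every coordinate axis.

This paper certifies the exact condition and determines the sample exponent for low-degree certificates, under Assumptions 1 and 2 below and outside a borderline case (Theorem 1). The exponent need not be 2. For the real Bernoulli-Gaussian model it jumps from 2 to 4 at density $\pi/6$ and is unbounded as the density tends to 1 (Theorem 2). The lower bound is unconditional for a class of certificates that contains our test. It is not a lower bound against all polynomial-time algorithms.

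Several ideas are borrowed. The notion of certificate follows [13], with degree counted in samples as in [14]. Proving hardness of certification by planting a hidden violation follows [15], and hiding a direction by matching Gaussian moments follows [16]. The duality between moment matching and one-sided polynomial approximation is used for testing in [17]. Treating sparse and spread directions separately appears in [18].

## II. Certifying identifiability

The formulation of [4], [5] is

$$\underset{A,S}{\text{minimize}}\ |\det A|\quad\text{subject to}\quad X=AS,\quad \|S_{j,:}\|_1\le1,\ j=1,\dots,k.\tag{1}$$

**Definition 1 (Sufficiently scattered).** A matrix $S$ is *scattered* if every $w\in\mathbb F^k$ with at least two nonzero entries satisfies

$$\|w^\top S\|_1>\Big(\sum_j|w_j|^2\|S_{j,:}\|_1^2\Big)^{1/2}.\tag{2}$$

After the rows are normalized, (2) says that the maximizers in problem (5) of [5] are exactly the unimodular multiples of the coordinate vectors. If $A$ is invertible and $S$ is scattered, every solution of (1) equals $(A,S)$ up to permutation and scaling [4], [5, Theorem 1]. Indeed, a feasible change of basis has rows of norm at most 1, with equality only on the axes, and Hadamard's inequality applies.

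**Definition 2 (Certificate).** A *certificate* is a function $f:\mathbb F^{k\times n}\to[0,\infty)$ such that every matrix with $f(S)<1$ is scattered. Under a random model for $S$, a function has *degree* $D$ if it is a sum of square-integrable functions, each depending on at most $D$ columns. A sequence of certificates *succeeds* if $\mathrm E f^2\to0$.

A successful certificate accepts with probability tending to 1, while the useless certificate $f\equiv1$ has $\mathrm Ef^2=1$. Every polynomial of degree $D$ in the entries has degree $D$ in this sense.

**Assumption 1 (Symmetric Bernoulli-subexponential model).** The entries of $S$ are independent copies of $\xi=bg$. Here $b$ is Bernoulli with mean $p\in(0,1)$, and $g$ is independent of $b$, nonzero, subexponential, and invariant in law under unimodular scalars of $\mathbb F$. We normalize $\mathrm E|\xi|^2=1$ and put $\theta=\mathrm E|\xi|$.

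Throughout, the law of $\xi$ is fixed, constants may depend on it, and $k\to\infty$. We write $s$ for a vector of independent copies of $\xi$. The variable $G$ is standard Gaussian in $\mathbb F$ (circular if complex), with $\mathrm E|G|^2=1$, and $\gamma=\mathrm E|G|$. Let $\operatorname{dist}(w)=(\|w\|^2-\|w\|_\infty^2)^{1/2}$ be the distance from $w$ to the coordinate axes.

**Assumption 2 (Scattering in expectation).** For some $\kappa>0$, all $w$ in all dimensions satisfy $\mathrm E|w^\top s|\ge\theta\|w\|+\kappa\operatorname{dist}(w)$.

Some assumption of this kind is needed. For random sign amplitudes, $\mathrm E|s_1+s_2|=(2-p)\theta$, so (2) fails for large $n$ when $p>2-\sqrt2$ (compare [19, Remark 15]). In particular, Theorem 3 of [5] cannot hold for all laws and densities as stated. We do not use it.

**Lemma 1.** *Under Assumption 1, Assumption 2 holds for every $p<1$ if $g$ is a Gaussian scale mixture, such as a Gaussian or Laplacian variable. It also holds for every real $g$ if $p<1/2$.*

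*Proof.* Split the coordinates of $w$ into two groups whose norms $u,v$ are both at least $\operatorname{dist}(w)/\sqrt3$. To do so, isolate the largest coordinate if it carries a third of $\|w\|^2$, and split greedily otherwise. Concavity of the square root gives

$$\mathrm E\|(w_jb_j)_j\|\ge p^2\|w\|+p(1-p)(u+v)\ge p\|w\|+\tfrac13p(1-p)\operatorname{dist}(w).$$

For a scale mixture, conditioning on the scales and applying Jensen's inequality gives $\mathrm E|w^\top s|\ge(\theta/p)\mathrm E\|(w_jb_j)_j\|$. This proves the first claim.

For the second, write $\xi=b'Y$, where $b'$ is Bernoulli with mean $2p$ and $\Pr[Y=0]=1/2$. Independent copies of such a symmetric $Y$ satisfy $\mathrm E|\sum a_jY_j|\ge\|a\|\,\mathrm E|Y|$ [19, Theorem 4]. Now use the display with $2p$ in place of $p$. □

## III. Sample complexity analysis

With about $k^d$ samples one can certify $2d$ moments of the projection onto any spread direction. The following quantities measure what those moments imply.

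**Definition 3 (Moment margin).** For $d\ge1$ and $y\in\mathbb F$, let

$$m_d(y)=\inf \mathrm E|y+U|,$$

where the infimum is over random variables $U$ whose moments agree with those of $G$ up to degree $2d$. In the complex case, moments and polynomials refer to real and imaginary parts. Put

$$\Gamma_d=\inf_a\Big\{\mathrm E\,m_d(a^\top s)-\theta\sqrt{1+\|a\|^2}\Big\},$$

where $a$ ranges over vectors of any finite length. Finally, let

$$d_-=\min\{d:\Gamma_d\ge0\},\qquad d_+=\min\{d:\Gamma_d>0\}.$$

The sequence $\Gamma_d$ is nondecreasing, so $d_-=d_+$ except in the borderline case where some $\Gamma_d$ is exactly zero. We have $d_-\ge2$ because $m_1(0)=0$. Theorem 2 will show that $d_+$ is finite. Note also that $m_d(y)\ge|y|$, and that $t\,m_d(y/t)=\inf\mathrm E|y+tU|$ is 1-Lipschitz in each of $y$ and $t>0$.

**Lemma 2 (Duality).** *There is a real polynomial $q$ of degree at most $2d$ with $q(x)\le|y+x|$ for all $x$ and $\mathrm Eq(G)=m_d(y)$. Moreover,*

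$$m_d(y)=\inf_h\mathrm E\big[h(G)|y+G|\big],$$

*where $h$ ranges over nonnegative trigonometric polynomials, with arbitrary real frequencies, such that $\mathrm E[h(G)Q(G)]=\mathrm EQ(G)$ for all polynomials $Q$ of degree at most $2d+1$.*

*Proof.* Let $V(\mu)$ be the infimum of $\mathrm E[h(G)|y+G|]$ over nonnegative trigonometric polynomials whose vector of weighted moments up to degree $2d+1$ is $\mu$. This function is nonnegative, convex and positively homogeneous.

No nonzero polynomial is orthogonal to all trigonometric polynomials, so the moment map on real trigonometric polynomials is onto. These functions are bounded, so $V$ is finite near the moment vector $\mu_0$ of $h=1$. A subgradient at $\mu_0$ is then a polynomial $q$ with

$$\mathrm Eq(G)=V(\mu_0),\qquad \mathrm E\big[h(G)(|y+G|-q(G))\big]\ge0$$

for every nonnegative trigonometric polynomial $h$.

Since $\cos^{2j}(\lambda x/\sqrt j)\to e^{-\lambda^2x^2}$ boundedly, such $h$ approximate arbitrarily narrow Gaussian bumps at any point. Hence $q(x)\le|y+x|$ everywhere. This forces the homogeneous part of odd degree $2d+1$ to vanish. For each $U$ in Definition 3 we get $V(\mu_0)=\mathrm Eq(U)\le\mathrm E|y+U|$, so $V(\mu_0)\le m_d(y)$. The reverse inequality is immediate. □

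We can now state the main result.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

1. *Let $d=d_+$ and $n\ge k^d(\log k)^{2d^2+2}$. There is a successful certificate of degree $O(\log k)$ that can be evaluated with $n\,k^{O(1)}$ real arithmetic operations, comparisons and square roots.*
2. *Let $d=d_-$, $n\ge k$ and $nD^{d-1}=o(k^d)$. Every certificate of degree $D$ has $\mathrm Ef^2\ge1-o(1)$.*

Thus, when $d_-=d_+=d$, logarithmic degree suffices at $k^{d}\,\mathrm{polylog}(k)$ samples, while degree $k^{\epsilon/d}$ fails at $k^{d-\epsilon}$ samples.

*Proof of part 1.* Angle brackets denote the average over the columns $s$ of the input matrix.

*a) The test:* Let $\phi(s)$ list the constant 1 and all functions $\pi(s_j)-\mathrm E\pi(\xi)$, where $j\le k$ and $\pi$ is a nonconstant monomial of degree at most $d$. Let $\Phi(s)$ be the subvector of $\phi(s)^{\otimes d}$ formed by the products in which no two factors involve the same coordinate. It has $O(k^d)$ entries. Entries involving different sets of coordinates are orthogonal under the model, and each set has boundedly many entries. Hence $\|\mathrm E\Phi\Phi^\top\|=O(1)$.

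Below we choose constants $J,\eta$ and a finite family $\mathcal F$ of functions $\mathbb F\to[-1,1]$. The family contains $1_{\{x=0\}}$, $|x|/(1+|x|^2)$, and the real and imaginary parts of $\operatorname{sgn}x$, where $\operatorname{sgn}x=x/|x|$ and $\operatorname{sgn}0=0$. For each product $\chi(s)=\prod_{j\in H}\chi_j(s_j)$ with $|H|\le J$ and $\chi_j\in\mathcal F$, including the empty product, define

$$Z_\chi=\langle\chi\Phi\Phi^\top\rangle-\mathrm E[\chi\Phi\Phi^\top].$$

The certificate is

$$f(S)=\sum_\chi\operatorname{tr}\big[(Z_\chi/\eta)^{2\ell}\big],\qquad \ell=\lceil\log k\rceil.$$

It has degree $2\ell$. The expectations factor into finitely many one-dimensional integrals, which are constants of the algorithm. This gives the running time.

Suppose now that $S$ is an arbitrary matrix with $f(S)<1$, so that all $\|Z_\chi\|<\eta$. We claim that for every polynomial $q$ of degree at most $2d$ and every unit vector $v$,

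$$\big|\langle\chi\,q(v^\top s)\rangle-\mathrm E[\chi\,q(v^\top s)]\big|\le C_q\eta.\tag{3}$$

Each monomial of $q$ is a product of two monomials of degree at most $d$. So it suffices to write any such monomial $Q(v^\top s)$ as $\alpha^\top\Phi(s)$ with $\|\alpha\|=O(1)$.

The coefficient of $\prod_{j\in T}(\pi_j(s_j)-\mathrm E\pi_j(\xi))$ in $Q(v^\top s)$ is the coefficient of $\prod_{j\in T}\pi_j(s_j)$ after the coordinates outside $T$ are integrated out. Linear forms in $s$ with coefficient norm at most 1 have uniformly bounded moments, so this coefficient is $O(\prod_{j\in T}|v_j|)$. The squares have a bounded sum over $|T|\le d$, which proves (3).

Put $\theta_j=\langle|s_j|\rangle$. Taking $\chi=|s_j|/(1+|s_j|^2)$ and $q(x)=1+|x|^2$ in (3) gives $\theta_j=\theta+O(\eta)$. Taking $\chi=1$ gives $\langle|u^\top s|\rangle\le2\|u\|$ for all $u$, once $\eta$ is small. We must prove that every unit vector $w$ off the axes satisfies

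$$\langle|w^\top s|\rangle>\|(\theta_jw_j)_j\|.\tag{4}$$

*b) Directions near an axis:* Write $w=w_je_j+u$ with $u_j=0$ and $\|u\|=\operatorname{dist}(w)$. Convexity of the modulus gives

$$\langle|w^\top s|\rangle\ge\theta_j|w_j|+\langle1_{\{s_j=0\}}|u^\top s|\rangle-\big|\langle\overline{\operatorname{sgn}s_j}\,u^\top s\rangle\big|.$$

By (3), the last term is $O(\eta)\|u\|$.

Choose $\lambda\in(0,1]$ so that $\lambda^2\mathrm E|v^\top s|^4\le1/2$ for all unit $v$. The polynomial $\lambda|x|^2-\lambda^3|x|^4$ lies below $|x|$, and its mean at $x=v^\top s$ is at least $\lambda/2$. Since $d\ge2$, (3) applies to it. For small $\eta$ we obtain

$$\langle|w^\top s|\rangle\ge\theta_j|w_j|+\tfrac14(1-p)\lambda\|u\|.$$

If $|w_j|\ge1/2$ and all $\theta_i\in[\theta/2,2\theta]$, the right side of (4) is at most $\theta_j|w_j|+8\|u\|^2$. Hence (4) holds when $0<\operatorname{dist}(w)\le\rho$, where $\rho=(1-p)\lambda/40$.

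*c) The remaining directions:* Put $M(y,t)=t\,m_d(y/t)$ and fix a small $\epsilon>0$. Make the following choices in order.

- Take a finite $\epsilon$-net of $\{|y|\le2/\epsilon\}\times[\epsilon,1]$. At each net point, Lemma 2 gives a polynomial $q(x)\le|y+tx|$ with $\mathrm Eq(G)=M(y,t)$.
- Choose $\tau>0$ so that these polynomials satisfy $|\mathrm Eq(v^\top s)-\mathrm Eq(G)|\le\epsilon$ whenever $\|v\|=1$ and $\|v\|_\infty\le\tau/\epsilon$. This is possible because the second moments agree and the cumulants of order $r\ge3$ are $O(\|v\|_\infty^{r-2})$. Set $J=\lceil\tau^{-2}\rceil$.
- Choose $B$ with $J\Pr[|\xi|>B]\le\epsilon^2$. Add to $\mathcal F$ finitely many nonnegative continuous piecewise linear bumps, with supports of diameter at most $\epsilon/J$, whose sum is at most 1 everywhere and equals 1 on $\{|x|\le B\}$.

Let $\operatorname{dist}(w)>\rho$ and $H=\{j:|w_j|>\tau\}$, so $|H|\le J$. Write $w=a+tv$, where $a$ is supported on $H$ and $v$ is a unit vector supported off $H$. If $t<\epsilon$, replace $t$ by $\epsilon$ and $v$ by the unit vector with equal positive entries off $H$. In either case the resulting vector $w'=a+tv$ is within $2\epsilon$ of $w$, and $\|v\|_\infty\le\tau/\epsilon$ for large $k$.

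Consider the products $\chi$ of bumps over the coordinates in $H$. On each support, $a^\top s$ varies by at most $\epsilon$. Keep those whose support meets $\{|a^\top s|\le1/\epsilon\}$, and assign to each the polynomial $q_\chi$ of a net point near $(a^\top s,t)$. On the support of $\chi$,

$$|a^\top s+tx|\ge q_\chi(x)-2\epsilon-\epsilon|x|,\qquad \mathrm Eq_\chi(G)\ge M(a^\top s,t)-3\epsilon.$$

Set $x=v^\top s$ in the first inequality, multiply by $\chi$, sum, and apply (3). Under the model, $\chi$ is independent of $v^\top s$. The kept products sum to 1 outside an event of probability at most $2\epsilon^2$, and $M(a^\top s,t)$ has $L^2$ norm at most 2. Once $\eta$ is small enough, we therefore have

$$\langle|w^\top s|\rangle\ge\mathrm EM(a^\top s,t)-C_0\epsilon\tag{5}$$

with an absolute constant $C_0$.

Definition 3 gives

$$\mathrm EM(a^\top s,t)\ge\theta\|w'\|+t\Gamma_d.$$

Assumption 2 and $M(y,t)\ge|y|$ give

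$$\mathrm EM(a^\top s,t)\ge\theta\|w'\|+\kappa\operatorname{dist}(w')-(\theta+\kappa)t.$$

A convex combination eliminates $t$:

$$\mathrm EM(a^\top s,t)\ge\theta\|w'\|+\frac{\kappa\Gamma_d}{\theta+\kappa+\Gamma_d}\operatorname{dist}(w').$$

Since $\operatorname{dist}(w')\ge\rho-2\epsilon$, the right side of (5) exceeds $\theta+\epsilon$ when $\epsilon$ is small. Finally choose $\eta$ to meet all the requirements above and to make $\max_j\theta_j\le\theta+\epsilon$. This proves (4), so $f$ is a certificate.

*d) Success under the model:* We use Rudelson's argument [20]. For symmetric $N\times N$ matrices $B_i$, independent signs $\varepsilon_i$ and $r\ge2$, the noncommutative Khintchine inequality states that

$$\Big(\mathrm E\Big\|\sum\varepsilon_iB_i\Big\|^r\Big)^{1/r}\le C\sqrt r\,N^{1/r}\Big\|\sum B_i^2\Big\|^{1/2}.$$

Take $r=4\ell$, and let $\Phi_i$ be the value of $\Phi$ on column $i$. Subexponential moment bounds give

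$$\delta^2:=\frac rn\Big(\mathrm E\max_i\|\Phi_i\|^{2r}\Big)^{1/r}\le Cn^{1/r-1}k^dr^{2d^2+1}\to0.$$

Put $z_\chi=(\mathrm E\|Z_\chi\|^r)^{1/r}$. Symmetrization, the Khintchine inequality and Cauchy–Schwarz yield

$$z_\chi\le C\delta\big(\mathrm E\|\langle\Phi\Phi^\top\rangle\|^r\big)^{1/(2r)}\le C\delta\sqrt{z_1+C}.$$

The case $\chi=1$ gives $z_1=O(\delta)$, and then $z_\chi=O(\delta)$ for every $\chi$. Hence $\mathrm Ef^2\le k^{O(1)}(C\delta/\eta)^{4\ell}\to0$. □

*Proof of part 2.* We construct a distribution on matrices that violates (2) but that functions of degree $D$ cannot distinguish from the model.

*a) Planting a violation:* Since $\Gamma_{d-1}<0$, there is a fixed $a\in\mathbb F^{J}$, for some $J$, such that $Y=\sum_{j\le J}a_js_j$ satisfies $\mathrm Em_{d-1}(Y)<\theta\sqrt{1+\|a\|^2}$.

Partition a large ball in $\mathbb F$ into finitely many small cells. For each cell, choose a nearly optimal trigonometric polynomial from Lemma 2 at one of its points, and call it $h_y$ for all $y$ in the cell. Set $h_y=1$ outside the ball. Each $h_y$ preserves the Gaussian moments up to degree $2d-1$. For a large enough ball and small enough errors,

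$$\mathrm E\big[h_Y(G)|Y+G|\big]<\theta\sqrt{1+\|a\|^2}.\tag{6}$$

Let $k'=k-J$. Let $v$ vanish on the first $J$ coordinates and have independent uniform entries $\pm1/\sqrt{k'}$ elsewhere. Given $v$, draw the columns independently with density

$$L_v(s)=h_Y(v^\top s)/Z,\qquad Z=\mathrm Eh_Y(v^\top s),$$

relative to the model. Call the resulting distribution $P$.

By symmetry, $Z$ does not depend on $v$. By the central limit theorem $Z\to1$, so the densities are uniformly bounded. The central limit theorem and Chebyshev's inequality now give three limits in probability under $P$:

- $\|(a+v)^\top S\|_1/n$ tends to the left side of (6).
- $\|S_{j,:}\|_1/n\to\theta$ for each $j\le J$, because $\mathrm Eh_y(G)=1$ for all $y$.
- The average of $\|S_{j,:}\|_1/n$ over $j>J$ tends to $\theta$. This is because $\sum_{j>J}|s_j|/k'\to\theta$ in $L^2$ under the model and $L_v$ is bounded.

A root mean square is at least the corresponding mean. So the right side of (2) at $w=a+v$ is at least $n(\theta\sqrt{1+\|a\|^2}-o(1))$. With $P$-probability $1-o(1)$, the matrix is not scattered. Every certificate therefore satisfies

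$$\mathrm E_Pf\ge1-o(1).\tag{7}$$

*b) Correlation of two plantings:* Let $u=v^\top v'$ and $\epsilon=|u|+k^{-1/2}$. We claim that

$$|\mathrm E[L_vL_{v'}]-1|\le C\epsilon^{2d}.\tag{8}$$

Write $t\cdot x=\operatorname{Re}(\bar tx)$ and $\mathrm Ee^{it\cdot G}=e^{-c_1|t|^2}$. Fix $y$ and expand $h_y(x)-1=\sum_t\alpha_te^{it\cdot x}$. Testing the moment conditions against Hermite polynomials gives

$$\sum_t\alpha_te^{-c_1|t|^2}Q(t)=0\qquad\text{whenever }\deg Q<2d.\tag{9}$$

By Assumption 1, the characteristic function $\varphi$ of $\xi$ has a convergent expansion $\log\varphi(t)=-c_1|t|^2+\sum_{j\ge2}c_j|t|^{2j}$ near zero. Consequently,

$$\begin{aligned}\mathrm Ee^{it\cdot v^\top s+it'\cdot v'^\top s}&=\varphi\Big(\frac{t+t'}{\sqrt{k'}}\Big)^{k'(1+u)/2}\varphi\Big(\frac{t-t'}{\sqrt{k'}}\Big)^{k'(1-u)/2}\\&=e^{-c_1|t|^2-c_1|t'|^2}\exp\Big(\sum_{j\ge1}\Psi_j(t,t')\Big).\end{aligned}$$

Here $\Psi_j$ is a homogeneous polynomial of degree $2j$, and $\Psi_1=-2c_1u\,t\cdot t'$. At the finitely many frequencies involved, $|\Psi_j|\le C^jk^{1-j}\le C^jk^{-j/2}$ for $j\ge2$.

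By Taylor expansion, the last exponential is a polynomial in $(t,t')$ of degree at most $4d-2$, plus $O(\epsilon^{2d})$. Every monomial of that polynomial has degree below $2d$ in $t$ or in $t'$, so (9) annihilates it. Thus

$$\mathrm E\big[(h_y(v^\top s)-1)(h_y(v'^\top s)-1)\big]=O(\epsilon^{2d}).$$

Setting $t'=0$ and expanding to degree $2d-2$ gives $\mathrm Eh_y(v^\top s)-1=O(k^{-d/2})$ in the same way. Average both estimates over $Y$. The covariance of $h_Y(v^\top s)$ and $h_Y(v'^\top s)$ is then $O(\epsilon^{2d})$, which proves (8).

*c) Bounding all functions of degree $D$:* Let $s^{(i)}$ be column $i$. The orthogonal projection of the density of $P$ onto functions of degree $D$ is

$$\Lambda=\mathrm E_v\sum_{|I|\le D}\prod_{i\in I}\big(L_v(s^{(i)})-1\big).$$

Terms with different $I$ are orthogonal. For independent $v,v'$, the overlap $u$ is an average of $k'$ random signs, so $\mathrm E\epsilon^{2dj}\le(Cj/k)^{dj}$. By (8),

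$$\mathrm E\Lambda^2\le1+\sum_{j=1}^D\binom nj(Cj/k)^{dj}\le1+\sum_{j=1}^D\Big(\frac{C'nD^{d-1}}{k^d}\Big)^j=1+o(1).$$

Hence $\mathrm E_Pf=\mathrm E[f\Lambda]\le(1+o(1))(\mathrm Ef^2)^{1/2}$. Together with (7), this proves part 2. □

A computed factorization has arbitrary row scales. The test tolerates this.

**Corollary 1.** *In the setting of part 1 of Theorem 1, there is a randomized polynomial-time test for factorizations $X=AS$ with $A$ invertible that has two properties. On any input, acceptance implies that every solution of (1) equals $(A,S)$ up to permutation and scaling. If $S$ agrees with a draw from the model up to row permutation and scaling, the test accepts with probability $1-o(1)$.*

*Proof.* Reject if a row is zero. Otherwise permute the rows at random, multiply them by independent uniform unimodular scalars, and scale each to $\ell_1$ norm $n\theta$. Accept if $f<1$. These operations preserve (2), which gives the first property.

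In the second situation the tested matrix is distributed as $RS'$, where $S'$ follows the model and $R$ is positive diagonal with $\|R-I\|_F^2=O(k/n)$ in probability. We have $\phi(Rs)=L_1\phi(s)$ with $\|L_1-I\|=O(\|R-I\|_F)$. Hence $\Phi(Rs)=L\Phi(s)$ for a principal submatrix $L$ of $L_1^{\otimes d}$, and $\|L-I\|\to0$.

Also $\sup_{\chi,s}|\chi(Rs)-\chi(s)|\to0$ by the choice of $\mathcal F$. Thus $\max_\chi\|Z_\chi\|\to0$ in probability after rescaling, as it does before by step d). It follows that $f\to0$ in probability. □

## IV. Evaluating the exponent

We first determine how much of a mean absolute value can be hidden from $2d$ moments. Put $\Delta_d(y)=\mathrm E|y+G|-m_d(y)$.

**Lemma 3.** *For $\mathbb F=\mathbb R$, both $d\,\Delta_d(0)$ and $d\sup_y\Delta_d(y)$ tend to $\gamma\pi^2/12$.*

*Proof.* By monotonicity we may take $d$ even. Let $H_j$ be the Hermite polynomials orthonormal for $G$. For $z=y+i\sigma$ with $\sigma>0$, put

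$$\psi_j=\mathrm E\frac{H_j(G)}{G-z},\qquad K=\sum_{j\le d}|H_j(z)|^2,\qquad T=\sum_{j>d}|\psi_j|^2.$$

Let $U$ match $2d$ Gaussian moments, and set $\zeta=\mathrm E(U-z)^{-1}-\mathrm E(G-z)^{-1}$. From $|x|=\frac2\pi\int_0^\infty x^2/(x^2+\sigma^2)\,d\sigma$ we get

$$\mathrm E|G-y|-\mathrm E|U-y|=\frac2\pi\int_0^\infty\sigma\operatorname{Im}\zeta\,d\sigma.\tag{10}$$

*a) A pointwise bound:* Moment matching gives $\mathrm E[H_j(U)/(U-z)]=\psi_j+\zeta H_j(z)$ for $j\le d+1$. Bessel's inequality for $U$ and Parseval's identity for $G$ give

$$\sum_{j\le d}|\psi_j+\zeta H_j(z)|^2\le\sum_{j\ge0}|\psi_j|^2+\frac{\operatorname{Im}\zeta}{\sigma}.$$

This is a translate of the Weyl disc of the moment problem, whose radius is $1/(2\sigma K)$ [21, Chapter 1]. Completing the square shows that its center $\zeta_0$ satisfies $|\zeta_0|^2+T/K=1/(2\sigma K)^2$. Bounding $|\zeta|$ by $|\zeta_0|$ plus the radius, we find

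$$\Delta_d(y)\le\frac1\pi\int_0^\infty\frac{1+\sqrt{1-4\sigma^2KT}}{K}\,d\sigma.\tag{11}$$

The three-term recurrence and $H_j'=\sqrt jH_{j-1}$ give, for even $d$,

$$\partial_yK=2y\sum_{j<d,\ j\text{ odd}}|H_j(z)|^2.$$

So $K$ increases with $|y|$. In particular, for an absolute constant $c>0$,

$$K\ge\sum_{j\le d}\big(H_j(0)^2+\sigma^2H_j'(0)^2\big)\ge c\sqrt d\,(1+d\sigma^2).\tag{12}$$

*b) The upper limit:* Let $\sigma=u/\sqrt d$ with $u>0$ fixed, and let $y$ be bounded. For $j$ comparable to $d$, the classical asymptotic formula [22, Section 8.22] reads

$$H_j(z)=\Big(\frac2{\pi j}\Big)^{1/4}e^{z^2/4}\big[\cos(\sqrt j\,z-j\pi/2)+o(1)\big].$$

The Fourier representation of $1/(G-z)$ gives

$$\psi_j=\frac{i(-i)^j}{\sqrt{j!}}\int_0^\infty t^je^{-t^2/2+izt}\,dt.$$

Laplace's method at $t=\sqrt j$ then yields $|\psi_j|^2\sim\sqrt{\pi/(2j)}\,e^{-y^2/2-2\sigma\sqrt j}$. Sum these estimates, pairing consecutive $j$ in $K$:

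$$K\ge(1-o(1))\frac{e^{y^2/2}\sinh2u}{\sqrt{2\pi}\,\sigma},\qquad T\ge(1-o(1))\sqrt{\frac\pi2}\,\frac{e^{-y^2/2-2u}}{\sigma}.$$

In particular $4\sigma^2KT\ge1-e^{-4u}-o(1)$. By (11), with (12) providing domination, every bounded sequence $y_d$ satisfies

$$\limsup d\,\Delta_d(y_d)\le\gamma\int_0^\infty\frac{2u}{e^{2u}-1}\,du=\frac{\gamma\pi^2}{12}.$$

If $|y_d|\to\infty$, bound the integrand of (11) by $2/K$ evaluated at any fixed $y_0$. The upper limit is then at most $Ce^{-y_0^2/2}$, hence zero.

*c) The lower limit:* Let $U$ follow the Gauss quadrature rule on the zeros of $H_{d+1}$, which matches $2d+1$ moments. Then $\zeta=-\psi_{d+1}/H_{d+1}(z)$. At $y=0$ this is a positive multiple of $i$, because $d+1$ is odd. Its modulus tends to $\sqrt{\pi/2}\,e^{-u}/\sinh u$. Fatou's lemma in (10) gives $\liminf d\,\Delta_d(0)\ge\gamma\pi^2/12$. □

**Theorem 2.** *Under Assumptions 1 and 2, $d_+$ is finite. The three models below satisfy both assumptions for every $p\in(0,1)$. They have $d_-=d_+=2$ for $p<p_*$, and $d_-\ge4$ for $p>p_*$.*

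| Amplitudes | $\theta^2$ | $p_*$ |
|---|---|---|
| real Gaussian | $2p/\pi$ | $\pi/6$ |
| circular complex Gaussian | $\pi p/4$ | $2/\pi$ |
| real Laplacian | $p/2$ | $2/3$ |

*For real Gaussian amplitudes, moreover, $d_-=d_+=4$ when $\pi/6<p\le0.6$, and*

$$\lim_{p\to1}(1-p)\,d_-=\lim_{p\to1}(1-p)\,d_+=\frac{\pi^2}{6}.$$

*Proof.* Lemma 1 gives Assumption 2 for the three models.

*a) Finiteness:* Apply Assumption 2 to $a$ followed by a long unit vector with equal entries. The central limit theorem gives $\mathrm E|a^\top s+G|\ge\theta\sqrt{1+\|a\|^2}+\kappa$. Hence $\Gamma_d\ge\kappa-\sup\Delta_d$.

In the real case $\sup\Delta_d\to0$ by Lemma 3. The complex case follows from it, because $|x|$ is $\pi/2$ times the average of $|\operatorname{Re}(\alpha x)|$ over $|\alpha|=1$.

*b) Above $p_*$:* Put $c=(\mathrm E|G|^4)^{-1/2}$, which is $1/\sqrt3$ over $\mathbb R$ and $1/\sqrt2$ over $\mathbb C$. In each model, $\theta=c$ exactly at $p=p_*$.

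Take the polynomial of Lemma 2 for $m_3(0)$ and average it over unimodular scalars. The result is $Q(|x|^2)$, where $Q$ has degree at most 3 and a nonpositive cubic coefficient. Let $W$ equal $c^{-2}$ with probability $c^2$, and zero otherwise. Its first two moments equal those of $|G|^2$, and its third is smaller. Therefore

$$m_3(0)\le\mathrm EQ(W)\le\mathrm E\sqrt W=c.$$

For $p>p_*$ this gives $\Gamma_3\le c-\theta<0$, so $d_-\ge4$.

*c) Below $p_*$:* We use the following observation. If $\beta>0$ and

$$\mathrm Em_d(a^\top s)\ge c'+\theta\big(\sqrt{\beta^2+\|a\|^2}-\beta\big)\quad\text{for all }a,\tag{13}$$

then $\Gamma_d\ge c'-\theta\max(1,\beta)$. This holds because $\sqrt{\beta^2+x}-\sqrt{1+x}$ is monotone in $x$ and tends to zero.

With $x=|y|^2$, Hölder's inequality gives

$$m_2(y)\ge\frac{(\mathrm E|y+G|^2)^{3/2}}{(\mathrm E|y+G|^4)^{1/2}}=\frac{c(1+x)^{3/2}}{\sqrt{1+2x+c^2x^2}}.$$

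Moreover,

$$(1+x)^3-(1+\tfrac x2)^2(1+2x+c^2x^2)=x^2\Big[\tfrac34-c^2+(\tfrac12-c^2)x-\tfrac14c^2x^2\Big].$$

It follows that

$$m_2(y)\ge c(1+|y|^2/2)\tag{14}$$

for $|y|^2\le3$ over $\mathbb R$, and for $|y|^2\le\sqrt2$ over $\mathbb C$.

For Gaussian amplitudes, put $\lambda=\gamma/c$ and $F(y)=c+\mathrm E|y+\lambda G|-\lambda\gamma$. We claim that $m_2\ge F$. Over $\mathbb R$, the second derivative of $\mathrm E|y+G|$ is at most $\gamma$, so $F(y)\le c(1+y^2/2)$. Over $\mathbb C$, the alternating series for the mean of the Rice distribution gives, for $x=|y|^2\le1$,

$$\mathrm E|y+G|=\gamma\,{}_1F_1(-\tfrac12;1;-x)\le\gamma\big(1+\tfrac x2-\tfrac{x^2}{16}+\tfrac{x^3}{96}\big).$$

In both fields, (14) now gives $F\le m_2$ for $|y|^2\le\sqrt2$. At $|y|^2=\sqrt2$ the same bounds give $F(y)<1.16<|y|$. Since $F$ is radial and 1-Lipschitz, $F(y)\le|y|\le m_2(y)$ beyond that radius. This proves the claim.

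Averaging the claim shows that

$$\mathrm Em_d(rG)\ge c'+\gamma\big(\sqrt{\lambda^2+r^2}-\lambda\big)\quad\text{for all }r\ge0,\tag{15}$$

with $d=2$ and $c'=c$. Given the supports, $a^\top s$ is distributed as $rG$ with $r^2=\sum|a_j|^2b_j/p$. The right side of (15) is concave in $r^2$. By Jensen's inequality, its mean for fixed $\|a\|$ is smallest when $a$ has one nonzero entry. Thus (15) implies (13) with $\beta=\lambda\sqrt p$. Here $\beta=\theta/c<1$, so $\Gamma_2\ge c-\theta>0$.

For Laplacian amplitudes, let $R(y)=cy^2/2$ for $|y|\le1/c$, and $R(y)=|y|-1/(2c)$ otherwise. By (14) and $m_2(y)\ge|y|$, we have $m_2\ge c+R$. The function $R$ is concave in $y^2$ and $\xi$ is a Gaussian scale mixture, so a single nonzero entry is again the worst case. With $u=c\|a\|/\sqrt{2p}$, integration gives

$$\mathrm ER(a^\top s)\ge\frac pc\,u^2(1-e^{-1/u})\ge\frac p{2c}\big(\sqrt{1+4u^2}-1\big).$$

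After squaring, the last inequality reduces to $2u\sinh(1/(2u))\ge1$. This is (13) with $c'=c$ and $\beta=\theta/c$, so again $\Gamma_2>0$.

*d) The exponent 4:* Let the amplitudes be real Gaussian. Let $Q$, of degree at most 4, interpolate $\sqrt u$ at 0, and in value and derivative at $5\pm\sqrt{10}$. The fifth derivative of $\sqrt u$ is positive, so the interpolation remainder formula gives $q(x):=Q(x^2)\le|x|$. The five-point Gauss rule integrates $q$ exactly:

$$c':=\mathrm Eq(G)=\sum_\pm\frac{7\mp2\sqrt{10}}{30}\sqrt{5\pm\sqrt{10}}=0.6664\ldots$$

Use the minorant $\sigma q((y+x)/\sigma)$ of $|y+x|$ with $\sigma=\sqrt{1+r^2}$, and also the bound $m_4(y)\ge|y|$. These give

$$\mathrm Em_4(rG)\ge\max\{c'\sqrt{1+r^2},\ \gamma r\}.$$

This implies (15) with $d=4$ and $\lambda=1.38$, as follows.

- For $r\le1.5$, the decreasing ratio $(\sqrt{\lambda^2+r^2}+\lambda)/(\sqrt{1+r^2}+1)$ exceeds $1.21>\gamma/c'$. So the right side of (15) is at most $c'\sqrt{1+r^2}$.
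- At $r=1.5$ the right side of (15) is below $1.192<1.5\gamma$, and its slope is at most $\gamma$. So it is at most $\gamma r$ for $r\ge1.5$.

For $p\le0.6$, (13) now gives $\Gamma_4\ge c'-\gamma\max(\sqrt p,\,1.38p)>0$. Combine this with step b).

*e) The limit $p\to1$:* For real Gaussian amplitudes, the same concavity argument gives

$$\mathrm E|a^\top s+G|\ge\gamma+\theta\big(\sqrt{p+\|a\|^2}-\sqrt p\big).$$

Using (13) for the lower bound and $a=0$ for the upper bound,

$$\gamma(1-\sqrt p)-\sup_y\Delta_d(y)\le\Gamma_d\le\gamma(1-\sqrt p)-\Delta_d(0).$$

By Lemma 3, both $d_-$ and $d_+$ are asymptotic to $\pi^2/(12(1-\sqrt p))$, and hence to $\pi^2/(6(1-p))$. □

## V. Conclusion

For a fixed symmetric Bernoulli-subexponential law that is scattered with a margin in expectation, sufficient scattering can be certified in polynomial time from polynomially many samples. Outside a borderline case, the best sample exponent for low-degree certificates is an integer given by a moment problem. It can be arbitrarily large even in the Bernoulli-Gaussian model.

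The degree of the polynomial running time depends on the law, and we have not tried to make the test practical. The lower bound concerns sufficient scattering. Whether optimality in (1) can be certified from fewer samples by another route remains open.

## References

[1] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *COLT*, 2012.

[2] J. E. Cohen and N. Gillis, "Identifiability of complete dictionary learning," *SIAM J. Math. Data Sci.*, vol. 1, no. 3, pp. 518–536, 2019.

[3] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere I: Overview and the geometric picture," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[4] J. Hu and K. Huang, "Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization," in *NeurIPS*, 2023.

[5] Y. Sun and K. Huang, "Improved identifiability and sample complexity analysis of complete dictionary learning," in *IEEE SAM Workshop*, 2024.

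[6] K. Poe, U. K. R. Tadipatri, B. D. Haeffele, and R. Vidal, "BLISS: Global blind identification of linear systems with sparse inputs," arXiv:2604.00520, 2026.

[7] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Process.*, vol. 62, no. 1, pp. 211–224, 2014.

[8] N. Gillis and R. Luce, "Checking the sufficiently scattered condition using a global non-convex optimization software," *IEEE Signal Process. Lett.*, 2024.

[9] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," in *STOC*, 2012.

[10] V. Guruswami, J.-T. Hsieh, and P. Raghavendra, "Certifying Euclidean sections and finding planted sparse vectors beyond the $\sqrt n$ dimension threshold," in *FOCS*, 2024.

[11] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081, 2021.

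[12] H. Chen and T. d'Orsi, "On the well-spread property and its relation to linear regression," in *COLT*, 2022.

[13] P. K. Kothari, S. Vempala, A. S. Wein, and J. Xu, "Is planted coloring easier than planted clique?" in *COLT*, 2023.

[14] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm, "Statistical query algorithms and low-degree tests are almost equivalent," in *COLT*, 2021.

[15] A. S. Bandeira, D. Kunisky, and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems," in *ITCS*, 2020.

[16] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *FOCS*, 2017.

[17] A. Gollakota, A. R. Klivans, and P. K. Kothari, "A moment-matching approach to testable learning and a new characterization of Rademacher complexity," in *STOC*, 2023.

[18] A. Bakshi, P. K. Kothari, G. Rajendran, M. Tulsiani, and A. Vijayaraghavan, "Efficient certificates of anti-concentration beyond Gaussians," in *FOCS*, 2024.

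[19] A. Havrilla and T. Tkocz, "Sharp Khinchin-type inequalities for symmetric discrete uniform random variables," arXiv:1912.13345.

[20] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, vol. 164, pp. 60–72, 1999.

[21] N. I. Akhiezer, *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver & Boyd, 1965.

[22] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
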